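\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assume}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf When $\ell^p$ minimization saves measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every $s$-sparse vector in $\R^N$ can be recovered from $O(s+ps\log(eN/s))$ Gaussian measurements by minimizing the $\ell^p$ quasi-norm, $p\in(0,1]$, and for $s\ge2$ no matrix does better. We determine which other matrices with i.i.d.\ entries attain this bound. It holds uniformly over $p\in(0,p_0]$ if and only if the entries satisfy $\E e^{t|\xi|^{p_0}}<\infty$ for some $t>0$ and the difference of two entries has a finite negative moment. For broad classes of distributions violating these conditions we find the sample complexity up to constant factors, simultaneously for all $p\in[0,1]$, $s\ge2$ and $N$. Discrete entries add a term $s\log(eN/s)/\log s$. Atoms next to a diffuse component add $\log N$. Heavy tails add $s^{1-p/2}M_N^p$, where $M_N$ is the typical size of the largest entry of a row. At $p=1$ our estimates close the $\log\log N$ gap left by Lecu\'e and Mendelson: the number of sub-Gaussian moments that basis pursuit needs for optimal recovery is $(2+o(1))\log N/\log(s\log N)$, whenever this number exceeds four.
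\end{abstract}

\section{Introduction}

Learning a sparse linear model from few observations is a basic task of high-dimensional statistics and machine learning. In its noiseless form, an unknown $x\in\R^N$ with at most $s$ non-zero coordinates is observed through $Ax$, where $A$ is a random $m\times N$ design matrix. A classical family of estimators is
\begin{equation}\label{eq:decoder}
\widehat x\in\arg\min\{\|z\|_p^p:\ Az=Ax\},\qquad \|z\|_p^p=\sum_j|z_j|^p,\qquad p\in[0,1],
\end{equation}
where for $p=0$ the sum counts non-zero coordinates. The case $p=1$ is basis pursuit. For $p<1$ the problem is not convex, and the reason to accept this is the prospect of needing fewer observations.

For Gaussian designs the saving is well understood \cite{CS,FPRU}. Attributes met in practice, however, are often binary, rounded, zero-inflated or heavy-tailed. This leads to the question addressed here:

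\medskip
\emph{For which distributions of the entries does $\ell^p$ minimization attain the Gaussian sample complexity, and how many measurements does it need for the others?}
\medskip

We first recall what is known and then describe our answer.

\subsection{Motivation and earlier bounds}

Let the entries of $A$ be independent copies of a random variable $\xi$ with distribution $\nu$. Denote by $m_*(p,s,N)$ the least $m$ for which, with probability at least $1/2$, every $s$-sparse $x$ is the unique solution of \eqref{eq:decoder}. Put
\[
L(s)=\log(eN/s),\qquad w(s)=sL(s),\qquad m_G=s+p\,w(s).
\]
Chartrand and Staneva \cite{CS} proved that $m_*\le Cm_G$ for Gaussian entries. Thus the logarithmic factor disappears as $p\to0$. Foucart, Pajor, Rauhut and Ullrich \cite{FPRU} proved the converse for all matrices: if $2\le s\le N/2$ and every $s$-sparse vector is recovered, then
\begin{equation}\label{eq:FPRU}
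m\ge 2s\qquad\text{and}\qquad m\ge c\,m_G
\end{equation}
with an absolute constant $c>0$.

For other distributions most of the theory concerns $p=1$. The bound $m_*\le Cw(s)$ holds for sub-exponential entries \cite{FL}. It passes to every $p<1$, but shows no gain from decreasing $p$. Lecu\'e and Mendelson \cite{LM} obtained the same bound when the first $O(\log N)$ moments of $\xi$ grow at a sub-Gaussian rate. They also showed that $c\log N/\log m$ such moments are not enough, which for bounded $s$ leaves a gap of order $\log\log N$. Abdalla and K\"ummerle \cite{AK} reduced the sufficient number to the order $\log(N/s)$. For tails of the form $\exp(-t^\alpha)$, $\alpha<1$, Dirksen, Lecu\'e and Rauhut \cite{DLR} showed that $O(w(s)+(\log N)^{2/\alpha-1})$ measurements suffice.

At the other endpoint, $p=0$, recovery means that any $2s$ columns are linearly independent. Ferber, Sah, Sawhney and Zhu \cite{FSSZ} found the threshold for this property for random sign matrices with $s$ proportional to $m$. To our knowledge, the dependence of $m_*$ on $p$ between the endpoints has remained open even for random signs.

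For a single vector with i.i.d.\ coordinates, Tyukin, Grechuk, Mirkes and Gorban \cite{TGMG} showed that an exponential moment and a negative moment make the $\ell^p$ quasi-norm concentrate uniformly in $p$, while an atom at zero destroys uniformity. We use their technique of applying Chernoff's inequality with a parameter of order $1/p$. Recovery requires estimates for all sparse vectors at once, and there the effect of atoms depends on $s$ and on the rest of the distribution.

\subsection{Contribution and structure of this work}

Let $\xi'$ be an independent copy of $\xi$. Our main results are as follows.
\begin{itemize}
\item[(i)] The bound $m_*\le Cm_G$ holds for all $p\in(0,p_0]$, $s$ and $N$ if and only if $\E e^{t|\xi|^{p_0}}<\infty$ and $\E|\xi-\xi'|^{-y}<\infty$ for some $t,y>0$. At the single exponent $p_0$, the first condition alone is necessary and sufficient for any non-constant $\xi$ (Theorem~\ref{thm:iff}).
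\item[(ii)] For broad classes of distributions with atoms or heavy tails we determine $m_*$ up to constants that do not depend on $p$, $s$ or $N$ (Theorem~\ref{thm:order} and Table~\ref{tab:main}).
\item[(iii)] We find, with its leading constant, the number of sub-Gaussian moments required by basis pursuit (Theorem~\ref{thm:moments}).
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Distribution of the entries & Order of $m_*(p,s,N)$\\
\midrule
Gaussian, uniform, Laplace, Cantor & $m_G$\\
Zero-inflated or rectified Gaussian & $m_G+\log N$\\
Random signs, Bernoulli, Poisson & $m_G+s\log(eN/s)/\log s$\\
Weibull with tail $\exp(-t^\alpha)$ & $m_G+s^{1-p/2}(\log N)^{p/\alpha}$\\
Student with $q>4$ degrees of freedom & $m_G+s^{1-p/2}N^{p/q}$\\
\bottomrule
\end{tabular}
\caption{Special cases of Theorem~\ref{thm:order}. Each entry is both an upper and a lower bound for all $p\in[0,1]$ and $2\le s\le N/2$. The Gaussian case is due to \cite{CS,FPRU}.}\label{tab:main}
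\end{table}

All upper bounds follow from one estimate, Theorem~\ref{thm:general}, which is proved in Section~\ref{sec:general}. Section~\ref{sec:sharp} contains the matching lower bounds and the proofs of (i)--(iii). Section~\ref{sec:discussion} discusses consequences and limitations, and Section~\ref{sec:conclusion} concludes.

\section{Main assumptions and the general estimate}\label{sec:general}

\subsection{Recovery under conditions on small and large values}

Every $s$-sparse vector is the unique solution of \eqref{eq:decoder} if and only if $A$ has the null space property
\begin{equation}\label{eq:NSP}
\|v_S\|_p^p<\tfrac12\|v\|_p^p\qquad\text{for all } v\in\ker A\setminus\{0\}\text{ and all } |S|\le s,
\end{equation}
where $v_S$ is the restriction of $v$ to $S$. This property is preserved when $p$ decreases or rows are added; see \cite{GN} and \cite[Chapter 4]{FR}.

We state our assumptions in terms of the symmetric variable $\eta=\xi-\xi'$, so the entries need not be centred. Throughout, $a,a_1,a_2,\dots$ are independent vectors in $\R^N$ whose coordinates are independent copies of $\eta$. The letters $c,C$ denote positive constants that may change from line to line. We set $w(0)=0$ and note that $w$ is increasing on $[0,N]$ and $\binom Nr\le e^{w(r)}$.

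\begin{assume}\label{as:moment}
$\E\eta^2=1$ and $\E\eta^4\le K$.
\end{assume}

Rescaling $A$ does not change its kernel, so this covers every non-constant $\xi$ with a finite fourth moment. Put $\beta=1/(48K)$. Since $\E\ip ax^4\le3K\|x\|_2^4$, the Paley--Zygmund inequality gives
\begin{equation}\label{eq:PZ}
\PP(|\ip ax|>\|x\|_2/2)\ge8\beta\qquad(x\ne0).
\end{equation}

The next assumption concerns small values. Let $x_1^*\ge x_2^*\ge\cdots$ be the moduli of the coordinates of $x$, and let $\sigma_r(x)=(\sum_{j\ge r}(x_j^*)^2)^{1/2}$.

\begin{assume}\label{as:small}
There are $B\ge1$, $\gamma\in(0,1]$ and a non-decreasing sequence $h_r\in(0,\infty]$ such that
\[
\PP\big(|\ip ax|\le\varepsilon\sigma_r(x)\big)\le B(\varepsilon^\gamma+e^{-h_r})
\]
whenever $r\ge1$, $\sigma_r(x)>0$ and $\varepsilon\in(0,1)$.
\end{assume}

The term $e^{-h_r}$ accounts for atoms that survive in a sum of $r$ entries. Proposition~\ref{prop:smallball} below shows that Assumption~\ref{as:moment} always permits $h_r=\frac12\log(er)$.

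To describe large values, define
\[
U(u)=\inf\{t\ge0:\PP(|\eta|>t)\le e^{-u}\},\qquad M_N=U(\log N),\qquad u_N=\log(N/\beta).
\]
Then $\PP(|\eta|>U(u))\le e^{-u}\le\PP(|\eta|\ge U(u))$, and $|\eta|$ has the law of $U(\mathcal E)$ for a standard exponential variable $\mathcal E$. By Assumption~\ref{as:moment},
\begin{equation}\label{eq:U}
U(u)\le K^{1/4}e^{u/4}.
\end{equation}

\begin{assume}\label{as:large}
For the given $p\in(0,1]$ and $N$, the numbers $B\ge1$ and $b\ge p$ satisfy
\[
U(u)^p\le B(1+bu)\qquad\text{for } 0\le u\le u_N.
\]
\end{assume}

Light tails allow $b=p$, and heavier tails require a larger $b$. We use the same $B$ in Assumptions~\ref{as:small} and~\ref{as:large}.

\begin{theorem}\label{thm:general}
Let Assumptions \ref{as:moment}--\ref{as:large} hold and let $1\le s\le N$. There are $c,C>0$, depending only on $K,B,\gamma$, such that if
\begin{equation}\label{eq:general}
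m\ge C\Big(s+p\,w(s)+\max_{1\le r\le s}\frac{w(r)}{h_r}+s^{1-p/2}\,b\,\big(L(s)+1/p\big)\Big),
\end{equation}
then with probability at least $1-12\exp(-cm\min\{1,s^{p/2}/b\})\ge1/2$,
\begin{equation}\label{eq:stable}
\|v_S\|_p^p\le\tfrac14\|v\|_p^p\qquad\text{for all } v\in\ker A\text{ and all } |S|\le s.
\end{equation}
\end{theorem}

The difficulty is that $m$ may be much smaller than $w(s)$. An error probability $e^{-cm}$ for each support then does not survive a union bound, and in the presence of atoms nothing better is true for vectors dominated by a few coordinates. We therefore treat different levels of sparsity separately. The next two subsections give a lower and an upper estimate for sparse vectors, and Section~\ref{sec:proof} combines them.

\subsection{A lower estimate for all sparse vectors}

Call $\{z\in\R^N:|\ip zx|\le1\}$ an \emph{$r$-slab} if $x$ is $r$-sparse. For a fixed support, the trace of a slab on $n\ge r$ points is determined by the position of $x$ relative to $2n$ half-spaces in $\R^r$. Hence $r$-slabs, and likewise their complements, have at most
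\begin{equation}\label{eq:traces}
e^{w(r)}(2en/r)^r
\end{equation}
traces on $n$ points. The following counting result uses a large auxiliary sample, as in the $\varepsilon$-net theorem of \cite{KPW}. We apply it only to semialgebraic families, so the events involved are measurable.

\begin{proposition}\label{prop:count}
Let $\mathcal C$ be a family of $r$-slabs, or a family of complements of $r$-slabs, each containing $a$ with probability at most $e^{-H}$. Suppose that $0<\tau\le1$, $1\le r\le\tau m/4$ and $H\ge4\log(40/\tau)$. Then
\[
\PP(\text{some set in $\mathcal C$ contains at least $\tau m$ of } a_1,\dots,a_m)\le2\exp\big(w(r)-\tau mH/2\big).
\]
\end{proposition}

\begin{proof}
Put $q=\tau m$ and draw $\lceil qe^H\rceil$ further vectors. The total number $n$ of vectors satisfies $qe^H\le n\le3qe^H$. By Markov's inequality, a fixed set in $\mathcal C$ contains at most $4q$ of the new vectors with probability at least $1/2$. So the required probability is at most twice the probability that some set contains at least $q$ old and at most $4q$ new vectors.

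Fix the $n$ vectors and permute them at random. A trace of size $t$ has the last property only if at least $q'=\lceil\max\{q,t-4q\}\rceil$ of its elements land in the first $m$ positions. Since $t\le5q'$, this has probability at most
\[
\binom t{q'}\Big(\frac mn\Big)^{q'}\le\Big(\frac{5em}{n}\Big)^{q'}\le\Big(\frac{5e\cdot e^{-H}}{\tau}\Big)^{q}.
\]
By \eqref{eq:traces} and $r\le q/4$, there are at most $e^{w(r)}(24e)^{q/4}e^{Hq/4}$ traces. As $5e(24e)^{1/4}<40$, the union bound gives $e^{w(r)}(40/\tau)^qe^{-3Hq/4}\le e^{w(r)-Hq/2}$.
\end{proof}

The proof of the next proposition starts with the small-ball argument of \cite{LM}. It then separates large from spread coordinates, as is done in the study of smallest singular values \cite{RV}, here at a sequence of scales.

\begin{proposition}\label{prop:lower}
Let Assumptions \ref{as:moment} and \ref{as:small} hold, $p\in(0,1]$, $1\le k\le N$, and
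\[
m\ge C\Big(k+p\,w(k)+\max_{1\le r\le k}w(r)/h_r\Big).
\]
With probability at least $1-10e^{-cm}$, every $k$-sparse $x$ satisfies $|\ip{a_i}x|\ge e^{-C/p}\|x\|_2$ for at least $3\beta m$ indices $i\le m$. The constants depend only on $K,B,\gamma$.
\end{proposition}

\begin{proof}
We choose a small $\delta=\delta(K)\le\beta/32$, then a large $D=D(K,B,\gamma)$, and finally $C$. In particular $k\le\delta m$.

\emph{Scales.} For $j\ge0$ let $r_j$ be the largest integer in $[0,k]$ with $w(r_j)\le\delta2^jm$. Let $J$ be the first $j$ with $r_j=k$. If $J\ge1$, then $\delta2^{J-1}m<w(k)\le m/(Cp)$, and $r_jL(k)\le w(r_j)<2^{j-J+1}kL(k)$. Therefore, in all cases,
\begin{equation}\label{eq:scales}
2^J\le1/p,\qquad r_j\le2^{j-J+1}\delta m\quad(0\le j\le J).
\end{equation}
Put $g_j=2^{(J+j)/2}$ and $\tau_j=\frac\beta4\,2^{-(J-j)/2}$. Then $2^j\le g_j\le1/p$ and $\sum_{j\le J}\tau_j\le\beta$.

\emph{Three families of events.} We claim that the following hold simultaneously with the stated probability.
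\begin{itemize}
\item[(a)] Every $r_0$-sparse $x\ne0$ has $|\ip{a_i}x|>\|x\|_2/2$ for at least $4\beta m$ indices.
\item[(b)] For $1\le j\le J$ and $r=r_{j-1}+1$, every $r_j$-sparse $x$ with $\sigma_r(x)>0$ has $|\ip{a_i}x|>e^{-D2^j}\sigma_r(x)$ for at least $m/2$ indices.
\item[(c)] For $1\le j\le J$, every $r_j$-sparse $x$ has $|\ip{a_i}x|>e^{Dg_j}\|x\|_2$ for at most $\tau_jm$ indices.
\end{itemize}
Scales with $r_j=0$ need no proof.

For (a) we use the Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{DGL}. For a class with at most $\Pi$ traces on $m$ points, it bounds the probability that some empirical frequency deviates from its mean by more than $t$ by $8\Pi e^{-mt^2/32}$. By \eqref{eq:traces}, $\log\Pi\le\delta m+\delta m\log(2e/\delta)$. With \eqref{eq:PZ}, $t=4\beta$ and $\delta$ small, (a) fails with probability at most $8e^{-\beta^2m/4}$.

For (b), we have $r\le k$ and $w(r)>\delta2^{j-1}m$ by the maximality of $r_{j-1}$. The condition on $m$ then gives $h_r\ge C\delta2^{j-1}$. By Assumption~\ref{as:small}, each slab $\{z:|\ip zx|\le e^{-D2^j}\sigma_r(x)\}$ has probability at most $e^{-20\cdot2^j}$ once $D$ and $C$ are large. Proposition~\ref{prop:count}, with sparsity $r_j$, $\tau=1/2$ and $H=20\cdot2^j$, bounds the probability of failure at scale $j$ by $2e^{-2^jm}$.

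For (c), Chebyshev's inequality allows $H=2Dg_j$. This is at least $4\log(40/\tau_j)$ for large $D$, because $g_j\ge2^{(J-j)/2}$. Also $r_j\le\tau_jm/4$ by \eqref{eq:scales}. Since $\tau_jg_j=\beta2^j/4$, Proposition~\ref{prop:count} bounds the probability of failure at scale $j$ by $2\exp(2^jm(\delta-D\beta/4))\le2e^{-2^jm}$. Summing over $j$ proves the claim.

\emph{A dominant scale.} Assume (a)--(c) and let $x\ne0$ be $k$-sparse. Rank its coordinates by decreasing modulus and write $x=z_0+\dots+z_J$. Here $z_0$ carries the first $r_0$ coordinates and $z_j$ those with ranks in $(r_{j-1},r_j]$. Choose $j$ maximizing $e^{11Dg_j}\|z_j\|_2$. Then
\begin{equation}\label{eq:dominant}
\|z_j\|_2\ge e^{-11D/p}\|x\|_2/(J+1)\ge e^{-(11D+1)/p}\|x\|_2 .
\end{equation}
The vector $x'=z_0+\dots+z_j$ is $r_j$-sparse, and $\sigma_{r_{j-1}+1}(x')=\|z_j\|_2$ if $j\ge1$. By (a) or (b), $|\ip{a_i}{x'}|\ge e^{-Dg_j}\|z_j\|_2$ for at least $4\beta m$ indices.

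For $l>j$ we have $g_l=2^{(l-j)/2}g_j\ge(1+0.4(l-j))g_j$. By (c) and the choice of $j$, all but $\beta m$ indices satisfy
\[
|\ip{a_i}{x-x'}|\le\|z_j\|_2\sum_{l>j}e^{11Dg_j-10Dg_l}\le\|z_j\|_2\sum_{n\ge1}e^{Dg_j(1-4n)}\le\tfrac12e^{-Dg_j}\|z_j\|_2 .
\]
Thus $|\ip{a_i}x|\ge\frac12e^{-D/p}\|z_j\|_2$ for at least $3\beta m$ indices, and \eqref{eq:dominant} completes the proof.
\end{proof}

The factor $e^{-C/p}$ is very small, but its $p$-th power is a constant. This is all that \eqref{eq:stable} will require.

\subsection{An upper estimate for all sparse vectors}

Let $\tilde\eta=\eta\mathbf 1\{|\eta|\le U(u_N)\}$, and let $\tilde a_i$ be $a_i$ with every coordinate truncated in this way. We combine the truncation method of \cite{FN} with a Chernoff bound whose parameter, for light tails, has order $1/p$, as in \cite{TGMG}.

\begin{proposition}\label{prop:upper}
Let Assumptions \ref{as:moment} and \ref{as:large} hold, $1\le k\le N$ and $\kappa=\min\{1/p,\,k^{p/2}/b\}$. If $\kappa m\ge Ck(L(k)+1/p)$, then with probability at least $1-e^{-c\kappa m}$,
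\[
\sum_{i\le m}|\ip{\tilde a_i}y|^p\le Cmk^{p/2}\|y\|_\infty^p\qquad\text{for all $k$-sparse } y.
\]
The constants depend only on $K$ and $B$.
\end{proposition}

\begin{proof}
Fix a $k$-sparse $y$ with $\|y\|_\infty\le1$ and put $G=(|\ip{\tilde a}y|/\sqrt k)^p$, so that $\E G^2\le1$. Let $c_1=1/(8B\sqrt K)$. We first show that
\begin{equation}\label{eq:Gtail}
\PP(G>g)\le3\sqrt K\,e^{-c_1\kappa g/2}\qquad\text{for } g\ge4B.
\end{equation}
Put $z=g^{1/p}\sqrt k$ and $\psi=\kappa g$. Then $\psi\le g/p$ and $\psi\le z^p/b$. Realize $|\eta|$ as $U(\mathcal E)$. Since $|\tilde\eta|\le U(\min\{\mathcal E,u_N\})$, Assumption~\ref{as:large} gives $|\tilde\eta|^p\le B(1+b\mathcal E)$. Hence $\PP(|\tilde\eta|>z)\le e^{-\psi/(2B)}$. This probability is also at most $Kz^{-4}$. The geometric mean of the two bounds yields
\begin{equation}\label{eq:big}
k\,\PP(|\tilde\eta|>z)\le\sqrt K\,e^{-\psi/(4B)}.
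\end{equation}

Now let $\zeta=\tilde\eta\mathbf 1\{|\tilde\eta|\le z\}$ and $\mu=c_1\psi/z$. If $b\mathcal E\ge1$, then
\[
\mu|\zeta|\le c_1\psi(|\zeta|/z)^p\le2c_1B\mathcal E\le\mathcal E/4 .
\]
If $b\mathcal E<1$, then $|\zeta|\le(2B)^{1/p}$ and
\[
\mu|\zeta|\le2c_1B\,p^{-1}(2B/g)^{1/p-1}\le\tfrac14p^{-1}2^{1-1/p}\le1 .
\]
By the Cauchy--Schwarz inequality, $\E\zeta^2e^{\mu|\zeta|}\le e\sqrt{2K}\le4\sqrt K$. Symmetry and $\cosh t\le1+t^2e^{|t|}/2$ now give $\E e^{\mu y_j\zeta}\le1+2\sqrt K\mu^2$. For independent copies $\zeta_j$ it follows that
\[
\PP\Big(\Big|\sum_jy_j\zeta_j\Big|>z\Big)\le2\exp\big(-c_1\psi+2\sqrt Kc_1^2\psi^2g^{-2/p}\big)\le2e^{-c_1\psi/2},
\]
because $\psi g^{-2/p}\le p^{-1}4^{-1/p}\le1$. Together with \eqref{eq:big}, this proves \eqref{eq:Gtail}.

Take $\lambda=c_1\kappa/8$. Integrating \eqref{eq:Gtail} gives $\E e^{2\lambda G}\le e^{8B\lambda}+3\sqrt K\le4\sqrt Ke^{8B\lambda}$. Therefore
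\[
\E e^{\lambda G}\le1+\lambda\E Ge^{\lambda G}\le1+2K^{1/4}\lambda e^{4B\lambda}\le e^{C_1\lambda},\qquad C_1=4B+2K^{1/4}.
\]
By Chernoff's inequality, $F(y)=\sum_i|\ip{\tilde a_i}y|^p$ exceeds $(C_1+1)mk^{p/2}$ with probability at most $e^{-\lambda m}$.

On each support of size $k$, take a $2^{-1/p}$-net of $[-1,1]^k$ in the maximum norm with at most $e^{2k/p}$ points. There are at most $e^{w(k)+2k/p}\le e^{\lambda m/2}$ points in total, so the bound holds at all of them with probability at least $1-e^{-\lambda m/2}$. Let $F^*$ be the supremum of $F$ over $k$-sparse $y$ with $\|y\|_\infty\le1$. Since $F$ is subadditive and $p$-homogeneous, $F^*\le(C_1+1)mk^{p/2}+F^*/2$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}\label{sec:proof}

Replace the rows of $A$ by the differences of $\lfloor m/2\rfloor$ disjoint pairs of rows. This can only enlarge the kernel. After adjusting constants, we may therefore assume that the rows are $a_1,\dots,a_m$.

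Let $k=\min\{\Lambda s,N\}$, with an integer $\Lambda=\Lambda(K,B,\gamma)$ chosen below. Replacing $s$ by $k$ multiplies each term in \eqref{eq:general} by at most $\Lambda$. So Propositions~\ref{prop:lower} and~\ref{prop:upper} apply if the constant in \eqref{eq:general} is large enough. Moreover, $\PP(a_i\ne\tilde a_i)\le Ne^{-u_N}=\beta$, so at most $2\beta m$ rows are changed by truncation, except with probability $e^{-\beta m/3}$. These three events hold together with the stated probability. That probability is at least $1/2$, since \eqref{eq:general} gives $m\min\{1,s^{p/2}/b\}\ge Cs$.

If $k=N$, the kernel is trivial by Proposition~\ref{prop:lower}. Otherwise we use the block decomposition as in \cite{CS}. Split $v\in\ker A$ into blocks $v^0,v^1,\dots$ of $k$ coordinates in order of decreasing modulus, the last block possibly shorter. Then $\|v^j\|_\infty^p\le\|v^{j-1}\|_p^p/k$ for $j\ge1$. At least $\beta m$ rows are unchanged by truncation and satisfy the lower estimate for $v^0$. For these rows $\ip{a_i}{v^0}=-\sum_{j\ge1}\ip{\tilde a_i}{v^j}$. Hence
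\[
\beta me^{-C}\|v^0\|_2^p\le\sum_{j\ge1}\sum_{i\le m}|\ip{\tilde a_i}{v^j}|^p\le Cmk^{p/2-1}\|v\|_p^p .
\]
For $|S|\le s$, H\"older's inequality gives
\[
\|v_S\|_p^p\le s^{1-p/2}\|v^0\|_2^p\le C_2\Lambda^{-1/2}\|v\|_p^p,
\]
where $C_2$ does not depend on $\Lambda$. Choosing $\Lambda\ge16C_2^2$ proves \eqref{eq:stable}. \qed

\subsection{Small values for common types of distributions}

Write $Q(X;t)=\sup_z\PP(z\le X\le z+t)$. We distinguish three types of non-degenerate distributions $\nu$.
\begin{itemize}
\item $\nu$ is \emph{diffuse} if $\E|\xi-\xi'|^{-y}<\infty$ for some $y>0$.
\item $\nu$ is \emph{mixed} if it has an atom and $\nu\ge\theta\nu_1$ for some $\theta>0$ and some diffuse distribution $\nu_1$.
\item $\nu$ is \emph{arithmetic} if it is the law of $\ip\omega Z$ for a fixed $\omega\in\R^d$ and an integrable random vector $Z\in\mathbb Z^d$.
\end{itemize}
Since $Q(\xi;t)^2\le\PP(|\eta|\le t)\le Q(\xi;2t)$, a distribution is diffuse exactly when
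\begin{equation}\label{eq:holder}
Q(\xi;t)\le Ct^\alpha\quad\text{for all } t>0,\text{ with some } \alpha\in(0,1].
\end{equation}
Every bounded density is diffuse. Every distribution with an atom and a non-zero absolutely continuous part is mixed. Finitely supported distributions and integrable distributions on the integers are arithmetic.

\begin{proposition}\label{prop:smallball}
Under Assumption \ref{as:moment}, Assumption \ref{as:small} holds with $h_r=\frac12\log(er)$, $\gamma=1$ and $B=B(K)$. It also holds with $h_r=\theta r$ if $\nu$ is mixed, and with $h_r=\infty$ if $\nu$ is diffuse, where $B$ and $\gamma$ now depend on $\nu$.
\end{proposition}

\begin{proof}
The Kolmogorov--Rogozin inequality \cite[Chapter 2]{Petrov} states that, for independent $X_j$ and $0<t_j\le t$,
\[
Q\Big(\sum_jX_j;t\Big)\le Ct\Big(\sum_jt_j^2\big(1-Q(X_j;t_j)\big)\Big)^{-1/2}.
\]
By symmetry and \eqref{eq:PZ}, $Q(\eta;1)\le1-4\beta$. Taking $t_j=\min\{|x_j|,t\}$ on the support of $x$, we get
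\begin{equation}\label{eq:KR}
\PP(|\ip ax|\le t)\le C(K)\Big(\sum_j\min\{x_j^2/t^2,1\}\Big)^{-1/2}.
\end{equation}
For $t=\varepsilon\sigma_r(x)$, the sum is at least $r$ if $x_r^*\ge t$, and at least $\varepsilon^{-2}$ otherwise. This proves the first claim.

Now suppose that $\nu\ge\theta\nu_1$ with $\nu_1$ diffuse, allowing $\theta=1$. If $x_r^*<\sqrt\varepsilon\,\sigma_r(x)$, then \eqref{eq:KR} with $t=\sqrt\varepsilon\,\sigma_r(x)$ bounds the probability in Assumption~\ref{as:small} by $C\sqrt\varepsilon$. Otherwise write $\eta_j=\xi_j-\xi_j'$ and generate each $\xi_j$ as a mixture that uses $\nu_1$ with probability $\theta$. Except with probability $(1-\theta)^r$, one of the $r$ largest coordinates of $x$ receives such a $\xi_j$. Conditioning on all other variables and applying \eqref{eq:holder} gives the bound $(1-\theta)^r+C\varepsilon^{\alpha/2}$.
\end{proof}

\section{Sharp bounds on the number of measurements}\label{sec:sharp}

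\subsection{Distributions attaining the Gaussian bound}

The first characterization needs no prior assumption on moments.

\begin{theorem}\label{thm:iff}
Let $\nu$ be any distribution other than a point mass, and let $p_0\in(0,1]$.
\begin{itemize}
\item[(a)] There is $C$ with $m_*(p_0,s,N)\le Cw(s)$ for all $2\le s\le N/2$ if and only if $\E e^{t|\xi|^{p_0}}<\infty$ for some $t>0$.
\item[(b)] There is $C$ with $m_*(p,s,N)\le C(s+p\,w(s))$ for all $p\in(0,p_0]$ and $2\le s\le N/2$ if and only if, in addition, $\E|\xi-\xi'|^{-y}<\infty$ for some $y>0$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} After rescaling, the exponential moment gives Assumption~\ref{as:moment} and $U(u)^{p_0}\le B_0(1+u)$ for some $B_0\ge1$. For $p\le p_0$,
\begin{equation}\label{eq:light}
U(u)^p\le B_0(1+u)^{p/p_0}\le(B_0/p_0)(1+pu).
\end{equation}
So Assumption~\ref{as:large} holds with $b=p$, and the last term of \eqref{eq:general} is at most $m_G$. By Proposition~\ref{prop:smallball}, the third term is at most $2w(s)$ in general and vanishes for diffuse $\nu$. Theorem~\ref{thm:general} gives both bounds.

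\emph{Necessity of the exponential moment.} We use columns with one large entry, an obstruction identified for basis pursuit in \cite{LM}. By hypothesis, \eqref{eq:NSP} holds for $p=p_0$ and $s=2$ with probability at least $1/2$ when $m=\lceil C\log N\rceil$. Choose $R\ge1$, independent of $N$, such that $\PP(|\xi|\le R)^m\ge N^{-1/4}$ for large $N$. Put $t=2Rm^{1/p_0}$ and suppose that $\PP(|\xi|\ge t)\ge N^{-1/4}$.

Say that a column has type $0$ if all its entries have modulus at most $R$. Say that it has type $i\in\{1,\dots,m\}$ if its $i$-th entry has modulus at least $t$ and the others at most $R$. Each type has probability at least $N^{-1/2}$. So all types occur with probability at least $1-(m+1)e^{-\sqrt N}$, which exceeds $1/2$ for large $N$.

Columns of types $1,\dots,m$ form a square matrix $\Gamma$ with $\|\Gamma y\|_\infty\ge(t-mR)\|y\|_\infty\ge t\|y\|_\infty/2$. A column of type $0$ therefore equals $\Gamma y$ with $\|y\|_{p_0}^{p_0}\le m(2R/t)^{p_0}=1$. The kernel vector $(1,-y)$ violates \eqref{eq:NSP}, a contradiction. Hence
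\[
\PP\big(|\xi|\ge2R\lceil C\log N\rceil^{1/p_0}\big)<N^{-1/4}
\]
for all large $N$, so $|\xi|^{p_0}$ has an exponential tail. This applies to (b) as well, since $m_G\le2w(s)$.

\emph{Necessity of the negative moment.} Take $s=2$ and $p=1/\log N$. Then $m_G$ is bounded, so a fixed $m\ge2$ gives \eqref{eq:NSP} with probability at least $1/2$ for all large $N$. The support of $\nu$ has at least two points, so the support of a column spans $\R^m$. Thus there is $R$ such that $m$ given columns, with positive probability, form a matrix $\Gamma$ with $\|\Gamma^{-1}\|_{\infty\to\infty}\le R$. With probability tending to one, such a $\Gamma$ occurs among the first $\lfloor N/2\rfloor$ columns.

Put $\varepsilon=m^{-1/p}/R=N^{-\log m}/R$ and suppose that $Q(\xi;\varepsilon)^m>20/N$. Then some cube of side $\varepsilon$ contains a binomial number of the remaining columns with mean at least $10$. By Chebyshev's inequality it contains two of them with probability at least $3/4$. Their difference equals $\Gamma y$ with $\|y\|_p^p\le m(R\varepsilon)^p=1$, and the kernel vector $(1,-1,-y)$ violates \eqref{eq:NSP}. This contradiction shows that $Q(\xi;N^{-\log m}/R)\le(20/N)^{1/m}$ for all large $N$, which implies \eqref{eq:holder}.
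\end{proof}

\subsection{The cost of large entries}

To obtain the correct dependence on $s$, we cancel a sum of about $s$ columns by the columns that carry the largest entries of the rows.

\begin{proposition}\label{prop:spikes}
Under Assumption \ref{as:moment} there is $C_0=C_0(K)\ge60$ with the following property. Let $p\in(0,1]$ and $2\le s\le m\le N/8$. Let $Y$ be the maximum of $\lceil N/4\rceil$ independent copies of $|\eta|$, and put $t_0=C_0\sqrt m$. If, for some $t>0$,
\begin{equation}\label{eq:spikes}
\PP(Y<t_0)\le\frac1{10m},\qquad \E\big[\max\{Y,t_0\}^{-2}\big]\le t^{-2},\qquad t^p\ge C_0\,m\,s^{p/2-1},
\end{equation}
then $m_*(p,s,N)>m$.
\end{proposition}

\begin{proof}
Let $A'$ consist of the differences of $\lfloor N/2\rfloor$ disjoint pairs of columns of $A$. Its entries are independent copies of $\eta$. Each $v\in\ker A'$ gives a kernel vector $(v,-v)$ of $A$. It suffices to find, with probability greater than $1/2$, a non-zero $v\in\ker A'$ in which $s'=\lfloor s/2\rfloor\ge s/3$ coordinates carry at least half of $\|v\|_p^p$.

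Let $z$ be the sum of the first $s'$ columns of $A'$, so that $\E\|z\|_2^2\le ms$. For $i=1,\dots,m$, choose among the other unused columns the one whose $i$-th entry has the largest modulus $Y_i$, breaking ties by the smallest index. At least $N/4$ columns are available at each step, so $Y_i$ stochastically dominates $Y$. The chosen columns form a matrix $\Delta+W$, where $\Delta$ is diagonal with entries $\pm Y_i$ and $W$ has zero diagonal.

Given the chosen indices and all $Y_i$, the off-diagonal entries of $W$ are independent. Each has the law of $\eta$ conditioned on a symmetric interval, possibly the whole line. They are therefore centred, with second moments at most $1$ and fourth moments at most $K$. For independent centred entries, Lata\l a's theorem \cite{Latala} states that
\[
\E\|W\|\le C\Big(\max_i\big(\textstyle\sum_j\E W_{ij}^2\big)^{1/2}+\max_j\big(\sum_i\E W_{ij}^2\big)^{1/2}+\big(\sum_{i,j}\E W_{ij}^4\big)^{1/4}\Big).
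\]
Here it gives $\E\|W\|\le CK^{1/4}\sqrt m$. For large $C_0$, each of the four inequalities
\[
\|W\|\le t_0/2,\qquad\min_iY_i\ge t_0,\qquad\sum_i\max\{Y_i,t_0\}^{-2}\le10m/t^2,\qquad\|z\|_2^2\le10ms
\]
fails with probability at most $1/10$. When all four hold, $\|W\Delta^{-1}\|\le1/2$. The equation $(\Delta+W)y=-z$ then has a solution with $\|\Delta y\|_2\le2\|z\|_2$. By the Cauchy--Schwarz inequality $\|y\|_1\le20m\sqrt s/t$, and by concavity
\[
\|y\|_p^p\le m(20\sqrt s/t)^p\le20s/C_0\le s'.
\]
The vector $v=(1,\dots,1,y)$, with $s'$ ones, is as required.
\end{proof}

\subsection{The sample complexity for all $p$}

To match the upper and lower bounds we exclude erratic tails. We write $f\asymp g$ when $f/g$ lies between two positive constants depending only on $\nu$.

\begin{assume}\label{as:regular}
Either $\E e^{t|\xi|}<\infty$ for some $t>0$, or $U\asymp V$ on some interval $[u_0,\infty)$, $u_0\ge1$, where $V$ is positive and non-decreasing, $\log V$ is a convex function of $\log u$, and $V(u)e^{-u/2}$ is non-increasing.
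\end{assume}

The second alternative covers Weibull tails ($V=u^{1/\alpha}$), log-normal tails ($V=e^{c\sqrt u}$) and power tails of index $q>4$ ($V=e^{u/q}$).

\begin{theorem}\label{thm:order}
Let Assumptions \ref{as:moment} and \ref{as:regular} hold. For all $p\in[0,1]$ and $2\le s\le N/2$,
\[
m_*(p,s,N)\asymp s+ps\log\frac{eN}s+s^{1-p/2}M_N^p+
\begin{cases}
0&\text{if $\nu$ is diffuse},\\
\log N&\text{if $\nu$ is mixed},\\
s\log(eN/s)/\log s&\text{if $\nu$ is arithmetic}.
\end{cases}
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $p>0$. By Proposition~\ref{prop:smallball}, $\max_{r\le s}w(r)/h_r$ is $0$ for diffuse $\nu$ and at most $C\log N$ for mixed $\nu$. For every $\nu$ it is at most $Cw(s)/\log s$, because $\sqrt rL(r)\le C\sqrt sL(s)$ and $\sqrt r/\log(er)\le C\sqrt s/\log(es)$ for $r\le s$.

It remains to choose $b$. Under the first alternative of Assumption~\ref{as:regular}, \eqref{eq:light} allows $b=p$. Under the second, put $u_1=\max\{u_0,1/p\}$. By \eqref{eq:U}, $U(u)^p\le C$ for $u\le u_1$, so $b=p$ is again admissible if $u_N\le u_1$. If $u_N>u_1$, note that $\log(V(u)^p/u)$ is convex in $\log u$ and so attains its maximum on $[u_1,u_N]$ at an endpoint. On this interval, therefore,
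\[
U(u)^p\le Cu\big(p+V(u_N)^p/u_N\big).
\]
Take $b=p+V(u_N)^p/u_N$. We have $L(s)+1/p\le2u_N$ and $V(u_N)\le C(1+M_N)$. So the last term of \eqref{eq:general} is at most $C(m_G+s^{1-p/2}M_N^p)$, and Theorem~\ref{thm:general} gives the upper bound.

For $p=0$ use the bound at $p'=1/\log(eN)$, where $p'w(s)\le s$ and $M_N^{p'}\le C$.

\emph{Lower bound: atoms.} In view of \eqref{eq:FPRU}, only the last two terms need proof. Let $m=m_*$.

If $\nu$ has an atom of mass $\pi$ and $N\pi^m\ge4$, then by Chebyshev's inequality two columns coincide with probability at least $5/9$. This contradicts \eqref{eq:NSP}. So $N\pi^m<4$, which gives $m\ge c\log N$.

For arithmetic $\nu$ we use the counting argument from the coin-weighing problem \cite{ER}. Write the entries as $\ip\omega{Z_{ij}}$. For $|S|=s$, the vector $A\mathbf 1_S$ is determined by $Z_S=(\sum_{j\in S}Z_{ij})_{i\le m}\in\mathbb Z^{dm}$. By two applications of Markov's inequality, with probability at least $3/4$ at least half of the sets $S$ satisfy $\|Z_S\|_1\le8ms\,\E\|Z\|_1$. This ball contains at most $(Cs)^{dm}$ integer points. Recovery forces the vectors $Z_S$ to be distinct, so $\frac12\binom Ns\le(Cs)^{dm}$. Together with $m\ge2s$, this gives $m\ge cw(s)/\log s$.

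\emph{Lower bound: tails.} For $p=0$ the term $s^{1-p/2}M_N^p$ is at most $s$. Under the first alternative of Assumption~\ref{as:regular}, $M_N\le C\log N\le C\sqrt sL(s)$, so this term is at most $CsL(s)^p\le Cm_G$.

Consider the second alternative with $p>0$, and write $M=M_N$. Suppose that $m\le\varepsilon s^{1-p/2}M^p$ for a small $\varepsilon=\varepsilon(\nu)$. By \eqref{eq:FPRU}, $R=m/(\varepsilon s)\ge1+pL(s)$. Bernoulli's inequality gives
\[
M^2\ge sR^{2/p}\ge sR\,(1+pL(s))^{1/p}\ge mL(s)/\varepsilon .
\]
On the other hand, $M^2\le\sqrt{KN}$ by \eqref{eq:U}. For small $\varepsilon$ it follows that $N$ is as large as we wish and $s\le m\le\sqrt N$. Consequently $M^2\ge m\log N/(2\varepsilon)$.

For $1\le v\le4\log N$, Assumption~\ref{as:regular} gives $U(\log(N/v))\ge c_2M/\sqrt v$ with a constant $c_2\in(0,1]$. Hence
\[
\PP(Y<c_2M/\sqrt v)\le(1-v/N)^{N/4}\le e^{-v/4}.
\]
At $v=4\log N$ the threshold exceeds $t_0$ for small $\varepsilon$, and the probability is at most $1/N\le1/(10m)$. This is the first condition in \eqref{eq:spikes}. The variable $(c_2M/\max\{Y,t_0\})^2$ is at most $\sqrt{KN}$, and integrating its tail shows that its mean is at most $1+4+\sqrt{KN}/N\le9$. So the second condition holds with $t=c_2M/3$. The third holds for small $\varepsilon$, because $t^p\ge c_2M^p/3\ge c_2ms^{p/2-1}/(3\varepsilon)$. Proposition~\ref{prop:spikes} now gives $m_*>m$, a contradiction.
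\end{proof}

\subsection{The number of moments needed by basis pursuit}

The constants in Theorem~\ref{thm:general} and Proposition~\ref{prop:spikes} depend on only a few parameters. We may therefore let $\nu$ vary with $N$, which is the setting of \cite{LM}. For $N\ge3$ put
\[
r_*(s,N)=\frac{2\log N}{\log(s\log N)}.
\]

\begin{theorem}\label{thm:moments}
Let $p=1$.
\begin{itemize}
\item[(a)] Suppose that $1\le s\le N$ and that $\xi$ has mean zero, variance one and $\|\xi\|_{L^r}\le R\sqrt r$ for $2\le r\le\max\{4,r_*\}$. If $m\ge Cs\log(eN/s)$, then every $s$-sparse vector is recovered with probability at least $1-12e^{-cm}$. The constants depend only on $R$.
\item[(b)] Fix $\varepsilon\in(0,1)$ and $C\ge1$. For all sufficiently large $N$ and all $s\ge2$ with $(1-\varepsilon)r_*\ge4$, there is a symmetric $\xi$ of variance one with $\|\xi\|_{L^r}\le2\sqrt r$ for $2\le r\le(1-\varepsilon)r_*$, for which $m_*(1,s,N)>Cs\log(eN/s)$.
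\end{itemize}
\end{theorem}

\begin{proof}
In both parts we rescale so that $\eta=(\xi-\xi')/\sqrt2$.

(a) Put $\bar r=\max\{4,r_*\}$. Assumption~\ref{as:moment} holds with $K=K(R)$. Markov's inequality gives $U(u)\le2R\sqrt r\,e^{u/r}$ for $2\le r\le\bar r$. For $u\le\bar r$, the choice $r=\max\{u,2\}$ yields $U(u)\le C(1+u)$. For $\bar r<u\le u_N$, the function $e^{u/\bar r}/u$ is increasing, so
\[
\frac{U(u)}u\le\frac{2R\sqrt{\bar r}\,e^{u_N/\bar r}}{u_N}\le\frac{CN^{1/r_*}}{\sqrt{\log N}}=C\sqrt s .
\]
Thus Assumption~\ref{as:large} holds with $b=\sqrt s$. With $h_r=\frac12\log(er)$, each term in \eqref{eq:general} is at most $2w(s)$, and Theorem~\ref{thm:general} applies.

(b) Put $\bar r=(1-\varepsilon)r_*$, $\pi=(\log N)^2/N$ and $T=\sqrt{\bar r}\,\pi^{-1/\bar r}$. Let $\zeta$ be symmetric, with $|\zeta|=T$ with probability $\pi$ and $|\zeta|=1$ otherwise. The function $\pi^{1/r}/\sqrt r$ increases for $r\le2\log(1/\pi)$, a range that contains $\bar r$ for large $N$. Hence
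\[
\|\zeta\|_{L^r}\le1+T\pi^{1/r}\le1+\sqrt r\qquad(2\le r\le\bar r).
\]
In particular $1\le\|\zeta\|_{L^2}\le3$. The variable $\xi=\zeta/\|\zeta\|_{L^2}$ has the required moments, Assumption~\ref{as:moment} holds with an absolute $K$, and $\PP(|\eta|\ge T/5)\ge\pi/2$. It follows that $\PP(Y<T/5)\le\exp(-(\log N)^2/8)$.

For large $N$ we have $T\le N$ and $\pi^{-1/\bar r}\ge(s\log N)^{1/2+\varepsilon/4}$. Therefore, uniformly in $s$,
\[
\frac T{\sqrt s\log N}\ge(s\log N)^{\varepsilon/4}\sqrt{\frac{2(1-\varepsilon)}{\log(s\log N)}}\longrightarrow\infty .
\]
Let $m=\lceil Cw(s)\rceil$. The condition $\bar r\ge4$ implies $s\log N\le\sqrt N$, so $s\le m\le N/8$ for large $N$. The last display gives $T/6\ge C_0m/\sqrt s\ge t_0$. Also
\[
\E[\max\{Y,t_0\}^{-2}]\le25/T^2+\exp(-(\log N)^2/8)\le36/T^2 .
\]
So \eqref{eq:spikes} holds with $t=T/6$, and $m_*>m$.
\end{proof}

For bounded $s$ the critical number of moments is $(2+o(1))\log N/\log\log N$. Of the two bounds in \cite{LM}, it is thus the lower one that has the correct order.

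\section{Discussion}\label{sec:discussion}

\subsection{How small $p$ should be}

For random signs, Theorem~\ref{thm:order} reads
\[
m_*\asymp s+\Big(p+\frac1{\log s}\Big)s\log\frac{eN}s .
\]
Decreasing $p$ pays off at the Gaussian rate until $p$ reaches $1/\log s$, and changes only constants after that. If $N$ is polynomial in $s$, then $O(s)$ measurements already suffice at $p\asymp1/\log s$. If $s$ is bounded, no choice of $p$ improves on the order $\log N$.

For heavy tails the benefit is greater than in the Gaussian case. With Student entries and bounded $s$, basis pursuit needs order $N^{1/q}$ measurements, a fixed exponent $p>0$ needs order $N^{p/q}$, and $p=1/\log N$ needs a bounded number.

\subsection{Encoding of the attributes}

Rounding Gaussian attributes to a grid makes their distribution arithmetic. Replacing values missing completely at random by a constant makes it mixed. Neither operation affects the order of $m_*$ at $p=1$, but both can affect it for small $p$, and by different amounts. Conversely, adding independent Gaussian noise to sub-exponential attributes before the responses are measured makes them diffuse. This restores the bound $Cm_G$, with a constant that depends on the noise level.

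\subsection{Stability and scope of the bounds}

The upper bounds extend to vectors that are only approximately sparse. Let $S$ index the $s$ largest coordinates of an arbitrary $x$, and let $v=x-\widehat x$. Minimality in \eqref{eq:decoder} gives $\|v_{S^c}\|_p^p\le\|v_S\|_p^p+2\|x_{S^c}\|_p^p$. With \eqref{eq:stable}, this yields $\|x-\widehat x\|_p^p\le4\|x_{S^c}\|_p^p$.

All results concern global minimizers and noiseless responses. They give no efficient algorithm for $p<1$. Theorem~\ref{thm:iff} covers every non-degenerate distribution, whereas Theorem~\ref{thm:order} requires four moments, a regular tail and one of the three types. For other distributions satisfying Assumptions~\ref{as:moment} and~\ref{as:regular}, its proof places $m_*$ between the diffuse and the arithmetic formulas but does not identify the order.

\section{Conclusion}\label{sec:conclusion}

We have characterized the i.i.d.\ designs for which $\ell^p$ minimization attains the optimal number of measurements. An exponential moment of $|\xi|^p$ decides the question at a fixed exponent, and a negative moment of $\xi-\xi'$ decides whether the full saving persists as $p\to0$. For the standard distributions that violate these conditions, atoms and tails contribute separate additive terms, which we determined up to constants. The same estimates give the critical number of moments for basis pursuit. The leading constants in $m_*$, and designs with dependent attributes, remain to be studied.

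\begin{thebibliography}{99}

\bibitem{AK} P. Abdalla and C. K\"ummerle, Dictionary-sparse recovery from heavy-tailed measurements, \emph{Information and Inference} 11 (2022).

\bibitem{CS} R. Chartrand and V. Staneva, Restricted isometry properties and nonconvex compressive sensing, \emph{Inverse Problems} 24 (2008), 035020.

\bibitem{DGL} L. Devroye, L. Gy\"orfi and G. Lugosi, \emph{A Probabilistic Theory of Pattern Recognition}, Springer, 1996.

\bibitem{DLR} S. Dirksen, G. Lecu\'e and H. Rauhut, On the gap between restricted isometry properties and sparse recovery conditions, \emph{IEEE Trans. Inform. Theory} 64 (2018).

\bibitem{ER} P. Erd\H{o}s and A. R\'enyi, On two problems of information theory, \emph{Publ. Math. Inst. Hungar. Acad. Sci.} 8 (1963).

\bibitem{FSSZ} A. Ferber, A. Sah, M. Sawhney and Y. Zhu, Sparse recovery properties of discrete random matrices, \emph{Combin. Probab. Comput.} 32 (2023).

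\bibitem{FL} S. Foucart and M.-J. Lai, Sparse recovery with pre-Gaussian random matrices, \emph{Studia Math.} 200 (2010).

\bibitem{FPRU} S. Foucart, A. Pajor, H. Rauhut and T. Ullrich, The Gelfand widths of $\ell_p$-balls for $0<p\le1$, \emph{J. Complexity} 26 (2010); arXiv:1002.0672.

\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.

\bibitem{FN} D. Kh. Fuk and S. V. Nagaev, Probability inequalities for sums of independent random variables, \emph{Theory Probab. Appl.} 16 (1971).

\bibitem{GN} R. Gribonval and M. Nielsen, Highly sparse representations from dictionaries are unique and independent of the sparseness measure, \emph{Appl. Comput. Harmon. Anal.} 22 (2007).

\bibitem{KPW} J. Koml\'os, J. Pach and G. Woeginger, Almost tight bounds for $\varepsilon$-nets, \emph{Discrete Comput. Geom.} 7 (1992).

\bibitem{Latala} R. Lata\l a, Some estimates of norms of random matrices, \emph{Proc. Amer. Math. Soc.} 133 (2005).

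\bibitem{LM} G. Lecu\'e and S. Mendelson, Sparse recovery under weak moment assumptions, \emph{J. Eur. Math. Soc.} 19 (2017); arXiv:1401.2188. See also arXiv:1404.3116.

\bibitem{Petrov} V. V. Petrov, \emph{Limit Theorems of Probability Theory}, Oxford University Press, 1995.

\bibitem{RV} M. Rudelson and R. Vershynin, The Littlewood--Offord problem and invertibility of random matrices, \emph{Adv. Math.} 218 (2008).

\bibitem{TGMG} I. Y. Tyukin, B. Grechuk, E. Mirkes and A. N. Gorban, When fractional quasi p-norms concentrate, arXiv:2505.19635 (2025).

\end{thebibliography}

\end{document}
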